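# An Elementary Proof of the Barilla–Caristi–Puglisi Strong KKT Theorem for Multiobjective Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barilla, Caristi, and Puglisi proved that an efficient solution of a locally Lipschitz multiobjective semi-infinite program in $\mathbb{R}^n$ has Karush–Kuhn–Tucker (KKT) multipliers that are positive for every objective, provided that a strong Zangwill constraint qualification and a condition on the objective subdifferentials hold. We give a short proof. Beyond the basic properties of the Clarke subdifferential, it uses only compactness and the vanishing of the gradient at a minimum. The multipliers of the objectives are positive because they are sums of exponentials. The same proof works when the Zangwill qualification is weakened to one of Abadie type.

## 1. Preliminaries and Introduction

We begin with the notation, for which [1, 2] are standard references. For $A\subseteq\mathbb{R}^n$, let $\overline{A}$ be its closure, $\operatorname{conv}(A)$ its convex hull, and $\operatorname{cone}(A)$ the set of finite nonnegative combinations of its elements, including $0$. Put

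$$
A^-:=\{d\mid \langle a,d\rangle\le 0\ \ \forall a\in A\},\qquad
A^s:=\{d\mid \langle a,d\rangle<0\ \ \forall a\in A\}.
$$

In particular, $\emptyset^-=\mathbb{R}^n$. The cone of feasible directions and the contingent cone of $A$ at $\hat x\in A$ are

$$
\begin{aligned}
D(A,\hat x)&:=\{d\mid \hat x+\tau d\in A\text{ for all sufficiently small }\tau>0\},\\
C(A,\hat x)&:=\{d\mid \exists\, \tau_k\downarrow0,\ \exists\, d_k\to d:\ \hat x+\tau_kd_k\in A\ \ \forall k\}.
\end{aligned}
$$

If feasible directions $d_k$ converge to $d$, we can choose $\tau_k\downarrow0$ with $\hat x+\tau_kd_k\in A$. Hence

$$
\overline{D(A,\hat x)}\subseteq C(A,\hat x). \tag{1}
$$

A function $\varphi$ that is Lipschitz near $\hat x$ has Clarke derivative and Clarke subdifferential

$$
\varphi^0(\hat x;d):=\limsup_{y\to\hat x,\ \tau\downarrow0}\frac{\varphi(y+\tau d)-\varphi(y)}{\tau},\qquad
\partial_c\varphi(\hat x):=\{\xi\mid\langle\xi,d\rangle\le\varphi^0(\hat x;d)\ \ \forall d\}.
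$$

The main proof quotes only the following fact about them.

**Theorem 1** ([1, Proposition 2.1.2]). *If $\varphi$ is Lipschitz near $\hat x$, then $\partial_c\varphi(\hat x)$ is nonempty, convex, and compact, and $\varphi^0(\hat x;d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial_c\varphi(\hat x)\}$ for every $d$.*

We study the problem

$$
\text{(MOSIP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_t(x)\le0,\ \ t\in T,\quad x\in\mathbb{R}^n.
$$

Here $T$ is any index set and $I:=\{1,\dots,p\}$. Each of the functions $f_i,g_t:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is assumed finite and Lipschitz near the point $\hat x$ under consideration. The neighborhood and the constant may depend on the function.

A KKT condition is called *strong* if every objective has a positive multiplier. Maeda [3] obtained such conditions for differentiable problems with finitely many constraints. For semi-infinite problems they were studied by Kanzi [4] with Lipschitz data, by Goberna and Kanzi [5] with convex data, and by Tung [6] with tangential subdifferentials.

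Our subject is the main result of Barilla, Caristi, and Puglisi [7, Theorem 8]. Their four-step proof, the only one we know of this exact statement, rests on two theorems about relative interiors. The first characterizes proper separation of two convex sets [2, Theorem 11.3]. The second describes the relative interior of the convex hull of a union [2, Theorem 6.9], and supplies the positivity of the multipliers.

We keep the descent argument of [7] and dispense with both theorems. The hypotheses force every nonzero direction to have positive inner product with some subgradient. By compactness, finitely many subgradients suffice, and minimizing a sum of exponentials then produces the multipliers.

The linear algebra behind this last step is classical; see Stiemke [8] and Davis [9]. The use of exponentials is also borrowed. It appears in the variational proof of Gordan's theorem in [10, Section 2.2] and in Rogers's construction of equivalent martingale measures [11]. Our contribution is to observe that the semi-infinite theorem reduces to this finite argument, in the easy case where the function to be minimized is coercive.

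Section 2 proves the strong KKT theorem (Theorem 4) and then comments on the other two necessary conditions of [7]. Section 3 shows that, for convex data, the estimate used in the proof is sufficient for efficiency.

## 2. Necessary Conditions

Let $M$ be the feasible set of MOSIP. A point $\hat x\in M$ is *efficient* if no $x\in M$ has $f_i(x)\le f_i(\hat x)$ for all $i\in I$ with at least one inequality strict. It is *weakly efficient* if no $x\in M$ makes all these inequalities strict. For $\hat x\in M$, write

$$
T(\hat x):=\{t\in T\mid g_t(\hat x)=0\},\qquad
F:=\bigcup_{i\in I}\partial_cf_i(\hat x),\qquad
G:=\bigcup_{t\in T(\hat x)}\partial_cg_t(\hat x),
$$

$$
Q^i:=\{x\in M\mid f_l(x)\le f_l(\hat x)\ \ \forall l\in I\setminus\{i\}\}.
$$

We need the usual descent property.

**Lemma 2.** *Let $\varphi$ be Lipschitz near $\hat x$, and let $d\in(\partial_c\varphi(\hat x))^s$. If $\tau_k\downarrow0$ and $d_k\to d$, then $\varphi(\hat x+\tau_kd_k)<\varphi(\hat x)$ for all large $k$.*

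*Proof.* If $L$ is a Lipschitz constant near $\hat x$, then for large $k$

$$
\frac{\varphi(\hat x+\tau_kd_k)-\varphi(\hat x)}{\tau_k}\le\frac{\varphi(\hat x+\tau_kd)-\varphi(\hat x)}{\tau_k}+L\|d_k-d\|.
$$

The upper limit of the right side is at most $\varphi^0(\hat x;d)$, which is negative by Theorem 1. $\square$

**Definition 3.** The *strong Zangwill constraint qualification*, the *extended Abadie data qualification*, and *condition* $\mathfrak A$ at $\hat x\in M$ are the inclusions

$$
\begin{aligned}
\text{(SZCQ)}\qquad& G^-\subseteq\bigcap_{i\in I}\overline{D(Q^i,\hat x)},\\
\text{(EADQ)}\qquad& F^-\cap G^-\subseteq\bigcap_{i\in I}C(Q^i,\hat x),\\
(\mathfrak A)\qquad& F^-\setminus\{0\}\subseteq\bigcup_{i\in I}(\partial_cf_i(\hat x))^s.
\end{aligned}
$$

Theorem 8 of [7] assumes SZCQ and $\mathfrak A$. We take EADQ from [5], where it is traced to [3], except that we allow $G=\emptyset$. By (1), SZCQ implies EADQ, so the following statement contains the theorem of [7].

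**Theorem 4** (strong KKT necessary condition). *Let $\hat x$ be an efficient solution of MOSIP at which $\mathfrak A$ holds. Assume SZCQ, or only EADQ, at $\hat x$. Then there are $\alpha_i>0$ for $i\in I$ and $\beta_t\ge0$ for $t\in T(\hat x)$, with only finitely many $\beta_t$ nonzero, such that*

$$
0\in\sum_{i\in I}\alpha_i\,\partial_cf_i(\hat x)+\sum_{t\in T(\hat x)}\beta_t\,\partial_cg_t(\hat x). \tag{2}
$$

*Proof. Step 1.* We show that $F^-\cap G^-=\{0\}$. Suppose this set contains some $d\neq0$. By $\mathfrak A$, we have $d\in(\partial_cf_l(\hat x))^s$ for some $l\in I$. By EADQ, there are $\tau_k\downarrow0$ and $d_k\to d$ with $x_k:=\hat x+\tau_kd_k\in Q^l$. Lemma 2 gives $f_l(x_k)<f_l(\hat x)$ for large $k$. Since $x_k\in Q^l$, this contradicts efficiency.

*Step 2.* By Step 1, the open sets $\{y\mid\langle a,y\rangle>0\}$, $a\in F\cup G$, cover the unit sphere. Take a finite subcover, given by $a_1,\dots,a_m$, and label each $a_j$ with one objective or active constraint of which it is a subgradient. Extend the list, allowing repetitions, so that every $f_i$ occurs as a label. The continuous function $\max_j\langle a_j,\cdot\rangle$ has a minimum $c>0$ on the sphere, so

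$$
\max_j\,\langle a_j,y\rangle\ge c\|y\|\qquad\forall y\in\mathbb{R}^n. \tag{3}
$$

Thus $E(y):=\sum_j e^{\langle a_j,y\rangle}\ge e^{c\|y\|}$, and $E$ attains its minimum over $\mathbb{R}^n$ at some $\bar y$. There,

$$
0=\nabla E(\bar y)=\sum_j e^{\langle a_j,\bar y\rangle}\,a_j. \tag{4}
$$

Let $\alpha_i$ and $\beta_t$ be the sums of the coefficients in (4) with labels $f_i$ and $g_t$, respectively. Every $\alpha_i$ is positive, and the $\beta_t$ are nonnegative with only finitely many nonzero. Since each subdifferential is nonempty and convex, grouping the terms of (4) by label gives (2). $\square$

**Remark 5.** EADQ is strictly weaker than SZCQ, even under the other hypotheses of Theorem 4. On $\mathbb{R}$, take $f_1(x)=x$, $f_2(x)=-x$, and the single constraint function $g\equiv0$. The point $0$ is efficient and $F^-=\{0\}$, so $\mathfrak A$ and EADQ hold. SZCQ fails because $G^-=\mathbb{R}$ and $Q^1=[0,\infty)$.

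The conclusion can also be strengthened. For any $v\in\mathbb{R}^n$, the function $E-\langle v,\cdot\rangle$ is still coercive. Minimizing it gives (2) with $v$ in place of $0$, with multipliers depending on $v$.

**Remark 6.** Relative interiors are unnecessary even if one prefers to argue by separation. Every convex proper subset of $\mathbb{R}^n$ lies in a closed half-space [2, Corollary 11.5.2], and a linear function bounded above on a cone is nonpositive on it. Step 1 therefore gives $\operatorname{cone}(F\cup G)=\mathbb{R}^n$. Choose $\xi_i\in\partial_cf_i(\hat x)$ and write $-\sum_i\xi_i$ as a nonnegative combination of elements of $F\cup G$. Adding $\sum_i\xi_i$ to both sides and grouping terms gives (2) with every $\alpha_i\ge1$.

Lemma 2 also yields the weak KKT condition [7, Theorem 6]. We include it for completeness. The argument is the standard one, used for convex data in [5, Theorem 2], and is written here with a nearest point.

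**Theorem 7** (weak KKT necessary condition). *Let $\hat x$ be a weakly efficient solution of MOSIP. Suppose that $G^-\subseteq\overline{D(M,\hat x)}$ and that $\operatorname{cone}(G)$ is closed. Then (2) holds with $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and $\beta_t\ge0$, where only finitely many $\beta_t$ are nonzero.*

*Proof.* The convex set $K:=\operatorname{conv}(F)+\operatorname{cone}(G)$ is closed, being the sum of a compact set and a closed set. Its point $z$ of least norm satisfies $\langle u,z\rangle\ge\|z\|^2$ for all $u\in K$.

Suppose $z\ne0$. Taking $u\in F$ gives $-z\in F^s$. Taking $u=\xi+s\zeta$ with $\xi\in F$, $\zeta\in G$, and $s\to\infty$ gives $-z\in G^-$. Hence $-z\in C(M,\hat x)$ by the hypothesis and (1). Lemma 2 now provides feasible points at which every objective is smaller than at $\hat x$, a contradiction. So $0\in K$, and grouping terms gives the result. $\square$

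The remaining necessary condition in [7] is the Fritz John rule of its Theorem 4, which asserts (2) at a weakly efficient point with nonnegative multipliers of total sum one. It assumes that $T$ is a compact subset of a Euclidean space, that $g_t(x)$ is upper semicontinuous in $(x,t)$, and that $\partial_cg_t(x)$ is upper semicontinuous in $t$ for each fixed $x$. We do not reprove it, because these assumptions, as stated, are insufficient. Neither KKT theorem depends on it.

**Example 8.** Let $n=p=1$, $T=[0,1]$, and

$$
f_1(x)=x^2-x,\qquad g_0(x)=-x,\qquad g_t(x)=-x+\frac{4tx^2}{t^2+x^2}\quad(0<t\le1).
$$

Each $g_t$ is smooth. Since $0\le g_t(x)+x\le4t$, the function $g_t(x)$ is jointly continuous, including at $t=0$. For all $t\in T$ we have $g_t'(0)=-1$, and $g_t'(x)=-1+8t^3x/(t^2+x^2)^2$ when $x\ne0$. Thus $g_t'(x)$ is continuous in $t$ for each fixed $x$.

Every $x<0$ violates the constraint with $t=0$. Every $x\in(0,1]$ violates the constraint with $t=x$, because $g_x(x)=x$. Hence $0\in M\subseteq\{0\}\cup(1,\infty)$, and $0$ minimizes $f_1$ on $M$. But $f_1'(0)=g_t'(0)=-1$ for all $t$, so no convex combination of these derivatives vanishes.

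## 3. Sufficient Conditions

For convex data, the conclusion of Step 1 makes $\hat x$ an *isolated* efficient solution, in the sense of (5) below. Such solutions are characterized by KKT-type conditions in [5, Section 5]. We record the implication because it shows how strong the hypotheses of Theorem 4 are.

**Theorem 9** (sufficient condition for convex data). *Let $\hat x\in M$. Suppose that the $f_i$, $i\in I$, and the $g_t$, $t\in T(\hat x)$, are convex, and that $F^-\cap G^-=\{0\}$. Then there is $c>0$ such that*

$$
\max_{i\in I}\,\bigl(f_i(x)-f_i(\hat x)\bigr)\ge c\|x-\hat x\|\qquad\forall x\in M. \tag{5}
$$

*In particular, $\hat x$ is efficient.*

*Proof.* Inequality (3) was derived from $F^-\cap G^-=\{0\}$ alone. Given $x\in M\setminus\{\hat x\}$, use it to choose $j$ with $\langle a_j,x-\hat x\rangle\ge c\|x-\hat x\|$, and let $h$ be the label of $a_j$. A Clarke subgradient of a convex function that is Lipschitz near $\hat x$ satisfies the usual subgradient inequality [1, Proposition 2.2.7]. Therefore

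$$
h(x)-h(\hat x)\ge\langle a_j,x-\hat x\rangle\ge c\|x-\hat x\|>0.
$$

Since $x$ is feasible, $h$ cannot be an active constraint. It is thus an objective, and (5) follows. $\square$
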